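\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\title{A symmetric CSMA network can be unstable at a low arrival rate\\ and stable at a higher one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}
\maketitle

\begin{abstract}
We study a single-hop network under standard discrete-time CSMA. In every slot the non-empty nodes are examined in uniformly random order, and each transmits unless a neighbour already does. Arrivals are independent and identically distributed over nodes and slots, with mean $\lambda$. If the interference graph is vertex-transitive, it is natural to expect stability whenever $\lambda$ is below the saturated throughput. We show that this can fail by almost the largest possible factor, and that a stability threshold need not exist.

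For every $\eta\in(0,1)$ there are positive constants $\lambda_1<\lambda_2<\lambda_3<c_0$ and connected circulant graphs with arbitrarily many nodes $N$ such that the saturated throughput is at least $c_0$, the system is {\em transient} for $N^{-1+\eta}\le\lambda\le\lambda_1$, and it is {\em stable} for $\lambda_2\le\lambda\le\lambda_3$. Every network is stable for $\lambda<1/N$, so the exponent is sharp. For every $\varepsilon>0$ we also give a simpler circulant graph whose saturated throughput is within $\varepsilon$ of $1/8$ and which is transient for all $\varepsilon\le\lambda\le1/11$. Both results hold for every arrival distribution with the stated mean. The graphs are dense and specially constructed.
\end{abstract}

\section{Introduction}

This paper asks what the saturated throughput of a wireless medium access algorithm says about its stability.

Nearby transmitters in a wireless network cannot use the channel together. The constraint is described by an interference graph, and an access algorithm has to choose an independent set of this graph in each time slot. We consider single-hop networks, in which a packet leaves after one transmission. Informally, a network is stable if its queues do not build up over time.

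The MaxWeight algorithm \cite{TE} is stable throughout the interior of the capacity region, but it needs a central controller. Adaptive and queue-based versions of CSMA (Carrier Sense Multiple Access) achieve the same in a decentralised way \cite{JW,ShSh}. Our subject is the simpler {\em standard} CSMA, in the discrete-time form studied by Shneer and Stolyar \cite{SS}. A node knows nothing about the graph. It competes for the channel only when it has a packet, and it always competes in the same way.

CSMA is usually evaluated in saturation, that is, under the assumption that every node always has a packet (see, e.g., \cite{Bi,BKMS}). A slot of the saturated system is a random parking process on the graph. If the graph $G$ is vertex-transitive, all nodes receive the same throughput, the {\em parking constant} $c(G)$.

Much less is known about unsaturated systems, because they are not monotone: a node that becomes empty helps its neighbours, and may thereby harm their neighbours. Van de Ven et al.\ \cite{VBLP} showed, in a continuous-time model, that a network can be unstable although each arrival rate is below the corresponding saturated throughput. See also \cite{BF,CBL}.

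One may still hope that saturation gives the right answer when the graph is vertex-transitive and all nodes have the same arrival distribution, with mean $\lambda$. In that case $\lambda>c(G)$ leads to instability. For a circle of at least four nodes, Shneer and Stolyar \cite{SS} proved stability for $\lambda<2/5$, conjectured it for $\lambda<c(G)$, and suggested the study of more general topologies. For two related protocols, in which packets rather than nodes compete, symmetric networks are known to be stable below the throughput attained when all queues are equally long \cite{BFS,SS2}. This leaves two basic questions about standard CSMA. Does symmetry guarantee stability up to $c(G)$, or at least up to a fixed fraction of it? And is there always a threshold, with stability below it and instability above it?

The {\bf main result} of this paper, Theorem~\ref{thm:main}, answers both questions in the negative. It concerns circulant graphs, in which $N$ nodes lie on a circle and whether two of them interfere depends only on their distance. For each $\eta\in(0,1)$ we construct arbitrarily large circulant graphs whose parking constant is bounded away from zero, and which are {\bf transient} at all arrival rates from $N^{-1+\eta}$ up to a small constant. The same graphs are {\bf stable} on an interval of higher rates. The constants depend only on $\eta$, and no assumption is made on the arrival distribution beyond its mean.

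A non-empty node transmits whenever it comes first in the random order, so every network is stable for $\lambda<1/N$. Symmetry and a saturated throughput of constant order therefore do not improve the exponent in this trivial guarantee. Moreover, as the common arrival rate increases, our networks pass from stability to transience and back to stability, before they are finally overloaded.

The constants in the main result are extremely small. We therefore first give a simpler example with moderate constants (Theorem~\ref{thm:eight}). Its parking constant is close to $1/8$, and it is transient for all $\lambda\in[\varepsilon,1/11]$, where $\varepsilon>0$ is prescribed.

The instability is a breaking of symmetry. Suppose that the nodes of a certain set $V_0$ have long queues. Left to themselves they obstruct each other, and only a tiny fraction of them transmit. A good schedule for $V_0$ arises only if {\em two} nodes outside $V_0$ come early in the order. The outside nodes, on the other hand, are served well, because the transmissions in $V_0$ silence their competitors. They are therefore non-empty only for a fraction $O(\lambda)$ of the time. The nodes of $V_0$ are then served at rate $O(\lambda^2)$, up to a negligible term, and their queues keep growing. At higher arrival rates the outside nodes are non-empty often enough to prevent this.

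Instability at small loads is known for multiclass networks \cite{Br}, and stability that is not monotone in the arrival rate is known for adaptive packet routing \cite{Fe}. Those examples rely on packets moving through the network. We are not aware of an earlier example of either effect for a single-hop CSMA network in which both the graph and the traffic are fully symmetric. Our proofs use two classical tools: systems in which some nodes are kept saturated \cite{RE,Sz}, and fluid limits \cite{RS,Da,St}. We also use the fact that a greedy algorithm can miss all the large independent sets of a graph, a phenomenon studied by Ku\v{c}era \cite{Ku}. We prove the circulant version that we need.

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} contains the auxiliary results, the simpler example and the statement of the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} discusses open questions. One lemma is proved in the Appendix.

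\section{Model and notation} \label{sec:model}

Let $G$ be a finite simple graph with node set $V$, and let $N=|V|$. Time is slotted. The queue length of node $v$ at the start of slot $n$ is $Q_v(n)$, and $v$ is {\em occupied} if $Q_v(n)>0$.

In each slot every node $v$ draws a back-off time $U_v$. These times are exponential with mean $1$, independent over nodes and slots, and independent of the arrivals. They serve only to put the nodes in uniformly random order. The nodes are examined in increasing order of $U_v$, and a node transmits one packet if it is occupied and no earlier neighbour transmits. If $D_v(n)\in\{0,1\}$ is the number of packets transmitted by $v$, then
$$
Q_v(n+1)=Q_v(n)-D_v(n)+\xi_v(n).
$$
The arrivals $\xi_v(n)$ are non-negative integers, i.i.d.\ over $v$ and $n$, with mean $\lambda\in(0,1)$. This is the model of \cite{SS} on a general graph.

Since $\Prob(\xi_v(n)=0)>0$, the Markov chain $Q$ can reach the empty state from every state. We call the system {\em stable} if, from every initial state, the expected time until the next visit to the empty state is finite. We call it {\em transient} if $\sum_vQ_v(n)\to\infty$ almost surely from every initial state.

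For $s\subseteq V$, let $\varphi_v(s)$ be the probability that $v$ transmits in a slot in which $s$ is the set of occupied nodes. The {\em parking constant} of $G$ is
$$
c(G)=\frac1N\sum_{v\in V}\varphi_v(V).
$$
A graph is {\em circulant} if it is a Cayley graph of a cyclic group. Such a graph is vertex-transitive, so $\varphi_v(V)=c(G)$ for all $v$.

We write $\Z_m$ for the integers modulo $m$, $\I(A)$ for the indicator of $A$, and $x^+$ for $\max(x,0)$. The letter $p$ always denotes a large prime.

\section{Results} \label{sec:results}

Section~\ref{subsec:slot} gives two facts about a single slot, and Section~\ref{subsec:aux} introduces two auxiliary queueing systems. Section~\ref{subsec:eight} describes the class of graphs we use and treats the simpler example. The main result is stated in Section~\ref{subsec:main}.

\subsection{Two properties of the parking process} \label{subsec:slot}

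The first lemma gives a condition under which the algorithm has a good chance of finding a given independent set.

\begin{lemma} \label{lem:clean}
Let $s$ be the set of occupied nodes and let $I\subseteq s$ be independent. Suppose that each $w\in s\setminus I$ has $d(w)\ge1$ neighbours in $I$. Then the set of transmitting nodes equals $I$ with probability at least
$$
\exp\Big(-\sum_{w\in s\setminus I}\frac1{d(w)}\Big).
$$
\end{lemma}

{\bf Proof.} Let $U^*_w$ be the smallest back-off time among the neighbours of $w$ in $I$, so that $\E U^*_w=1/d(w)$. If $U_w>U_w^*$ for all $w\in s\setminus I$, induction along the order shows that exactly the nodes of $I$ transmit. By conditioning on the back-off times in $I$, this event has probability $\E\exp(-\sum_wU^*_w)$. Now apply Jensen's inequality.
\qed

The second lemma provides graphs in which the algorithm almost always misses the large independent sets. For $S=-S\subseteq\Z_p$, let $W_K(S)$ be the graph on $\{1,\ldots,K\}\times\Z_p$ in which $(x,g)$ and $(y,h)$ are adjacent when $x\ne y$ and $h-g\in S$. It is a union of $K$ independent sets of size $p$.

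\begin{lemma} \label{lem:poor}
Fix $K\ge2$ and $\gamma\in(0,1/8]$. Put $\theta=\min\{1-6\gamma,\gamma K/8\}$ and $\beta=p^{-\gamma}$. For all large $p$ there is a set $S=-S\subseteq\Z_p$ such that
$$
|S|\le2\beta p\qquad\mbox{and}\qquad c(W_K(S))\le16\,p^{-\theta(1-1/K)}.
$$
\end{lemma}

This lemma is proved in the Appendix.

\subsection{Two auxiliary systems} \label{subsec:aux}

The first system has no interference. It uses the same arrivals as the original one and is defined by
$$
Q^0_v(0)=0,\qquad Q^0_v(n+1)=(Q_v^0(n)-1)^++\xi_v(n).
$$
A node transmits at most one packet per slot. Hence $Q_v(n)\ge Q^0_v(n)$, whatever the initial state and the behaviour of the other nodes.

\begin{lemma} \label{lem:floor}
Let $A$ be a set of $p$ nodes. The long-run fraction of slots in which fewer than $\lambda p/2$ nodes $v\in A$ have $Q^0_v>0$ exists almost surely and is at most $4/(\lambda p)$.
\end{lemma}

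{\bf Proof.} The chains $Q^0_v$ are independent, aperiodic and positive recurrent. In stationarity each is positive with probability $\lambda$. The claim follows from Chebyshev's inequality and the ergodic theorem.
\qed

For the second system, split $V$ into two sets $V_0$ and $V_1$. In the {\em partly saturated system} the nodes of $V_0$ are treated as occupied in every slot, while the queues in $V_1$ start empty and evolve as usual.

\begin{lemma} \label{lem:partial}
Assume that $V_0$ contains an edge, and that the automorphisms of $G$ preserving $V_0$ act transitively on $V_0$. Assume also that, for some $\delta\in(\lambda,1]$,
\begin{equation} \label{eq:delta}
\varphi_v(s)\ge\delta\qquad\mbox{whenever } V_0\subseteq s \mbox{ and } v\in s\cap V_1 .
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(i)] In the partly saturated system the queues in $V_1$ form a positive recurrent chain. Almost surely, all nodes of $V_0$ transmit at the same deterministic long-run rate $\mu$.
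\item[(ii)] If $\mu<\lambda$, the original system is transient.
\item[(iii)] In the partly saturated system, for all $n$ and all distinct $v,w\in V_1$,
$$
\Prob(Q_v(n)>0)\le\frac{19\lambda}{\delta},\qquad \Prob(Q_v(n)>0,\ Q_w(n)>0)\le\Big(\frac{19\lambda}{\delta}\Big)^2 .
$$
\end{itemize}
\end{lemma}

{\bf Proof.} (i) Consider the partly saturated system and fix $v\in V_1$. Given all the arrivals and all the earlier back-off times, $v$ transmits with probability at least $\delta$ in any slot in which it is occupied. By thinning we can therefore construct Bernoulli$(\delta)$ variables $B_v(0),B_v(1),\ldots$, independent of each other and of all the arrivals, such that $D_v(t)\ge B_v(t)$ whenever $v$ is occupied. (The sequences for different $v$ may be dependent.)

Fix $n$ and put $A_v(m)=\sum_{t=n-m}^{n-1}\xi_v(t)$. Suppose that $Q_v(n)>0$, and let $n-m$ be the last earlier time at which $v$ was empty. Then
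\begin{equation} \label{eq:busy}
\xi_v(n-m)>0\qquad\mbox{and}\qquad Q_v(n)\le A_v(m)-\sum_{t=n-m+1}^{n-1}B_v(t).
\end{equation}
Thus $Q_v(n)-1$ is stochastically bounded, uniformly in $n$, by the supremum of a random walk with drift $\lambda-\delta<0$. The queues in $V_1$ are therefore tight. Their empty state is reachable from every state, so it is positive recurrent. By the ergodic theorem each node has a deterministic long-run transmission rate. The law of the process is invariant under the automorphisms preserving $V_0$, so these rates coincide on $V_0$.

(ii) In the partly saturated system, $\sum_{t<n}(\xi_v(t)-D_v(t))\to\infty$ almost surely for each $v\in V_0$. Choose $L$ such that, with probability at least $1/2$, all these sums stay above $-L$ for ever. Start the original system with $V_1$ empty and at least $L$ packets at each node of $V_0$. On the event just described the two systems make the same transmissions at all times, so the original system never empties.

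Such a starting state can be reached from the empty state. Indeed, let every node of $V_0$, and no node of $V_1$, receive packets in each slot. Then no queue in $V_0$ decreases. Any chosen one increases when a neighbour in $V_0$ comes first in the order, and such a neighbour exists by transitivity. Hence the empty state is transient. It is reachable from every state, so all states are transient, and $\sum_vQ_v(n)\to\infty$.

(iii) Let $H_v$ be the event that $A_v(m)>\delta m/2$ for some $1\le m\le n$. The maximal inequality for the reversed martingale $A_v(m)/m$ gives $\Prob(H_v)\le2\lambda/\delta$.

Outside $H_v$, the relations \eqref{eq:busy} force the sum of the $m-1$ Bernoulli variables to be at most $\delta m/2-1\le\delta(m-1)/2$. By the Chernoff bound this has probability at most $e^{-\delta(m-1)/8}$. Consequently
$$
\Prob(Q_v(n)>0\mid\mbox{arrivals})\le f_v^2,\qquad\mbox{where}\quad
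f_v=\I(H_v)+\sum_{m=1}^n\I(\xi_v(n-m)>0)\,e^{-\delta(m-1)/16}.
$$
We have $\E f_v\le2\lambda/\delta+\lambda(1+16/\delta)\le19\lambda/\delta$. The first bound follows from $\min(1,f_v^2)\le f_v$. The second follows from $\min(f_v^2,f_w^2)\le f_vf_w$, because $f_v$ and $f_w$ depend on the arrivals at different nodes and are therefore independent.
\qed

\subsection{A network with parking constant close to $1/8$} \label{subsec:eight}

Both of our examples have the following form.

\begin{definition} \label{def:graph}
Let $T$ be a finite abelian group, whose elements are called {\em types}, and let $T_0$ be a subgroup. Two disjoint symmetric sets of non-zero elements of $T$ are designated as {\em strong} and {\em weak}. All weak elements lie in $T_0$, and every non-zero element of $T_0$ is strong or weak.

Given $S=-S\subseteq\Z_p$, the node set is $V=T\times\Z_p$. The nodes $(t,g)$ and $(t',g')$ are joined by a {\em strong edge} if $t'-t$ is strong, and by a {\em weak edge} if $t'-t$ is weak and $g'-g\in S$. We put $V_0=T_0\times\Z_p$ and $V_1=V\setminus V_0$.
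\end{definition}

The algorithm treats the two kinds of edges alike. The difference is that one transmission blocks a whole type through strong edges, but only a fraction $|S|/p$ of a type through weak edges. The graph is a Cayley graph of $T\times\Z_p$, and translations by elements of $V_0$ act transitively on $V_0$.

In a given slot, let $J$ be the set of types in $T_0$ that contain a transmitting node.

\begin{lemma} \label{lem:restrict}
Suppose that all of $V_0$ is occupied, and let $J_0\subseteq T_0$ have $K$ elements. Then
$$
\E\Big[\I(J=J_0)\sum_{v\in V_0}D_v\Big]\le Kp\,c(W_K(S)).
$$
\end{lemma}

{\bf Proof.} Suppose that $J=J_0$. Each type in $J_0$ contains a transmitting node, so no strong neighbour of $J_0\times\Z_p$ transmits. In particular, distinct elements of $J_0$ have weak differences, and $J_0\times\Z_p$ induces a copy of $W_K(S)$. The weak neighbours of this copy that lie outside it have types in $T_0\setminus J_0$, so they do not transmit either. The transmitting nodes of $V_0$ are therefore those chosen by running the algorithm on the copy alone, with the same back-off times. Dropping the indicator gives the bound.
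\qed

\begin{theorem} \label{thm:eight}
For every $\varepsilon\in(0,1/11)$ there is a connected circulant graph $G$ with $|c(G)-1/8|\le\varepsilon$ on which the system is transient for every arrival distribution with mean $\lambda\in[\varepsilon,1/11]$.
\end{theorem}

{\bf Proof.} Let $T=\Z_8$, and let $T_0$ consist of the even types. The elements $3,4,5$ are strong and the elements $2,6$ are weak. Take $S$ from Lemma~\ref{lem:poor} with $K=2$ and $\gamma=1/8$. The graph is a connected Cayley graph of $\Z_8\times\Z_p\cong\Z_{8p}$.

Suppose that $V_0$ is occupied, and let $\rho_x$ be the occupied fraction of type $x$. Below, $o(1)$ refers to $p\to\infty$ and is uniform in the set of occupied nodes.

{\em Reduction to eight types.} Run the algorithm on the graph on $\Z_8$ defined by the strong differences, giving each type the smallest back-off time of its occupied nodes. These times are independent and exponential with rates $p\rho_x$. We call this the reduced process.

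Put $L=\beta^{-1/4}$. There are at most $16\beta p^2$ weak edges. With probability at least $1-4e^{-L}-16\beta L^2=1-o(1)$, every even type has a back-off time below $L/p$ and no weak edge has both of its back-off times below $L/p$. On this event $J$ is the set of even types chosen by the reduced process. We compute the law of $J$ in that process. Put $\Lambda=\sum_x\rho_x\le8$.

An odd type $x$ comes first with probability $\rho_x/\Lambda$. Write $(a,b,d)=(\rho_{x-2},\rho_x,\rho_{x+2})$. The other unblocked types are $x\pm1$ and $x\pm2$. We have $J=\{x-1,x+1\}$ exactly when $x+1$ precedes $x-2$ and $x-1$ precedes $x+2$. This has conditional probability
\begin{equation} \label{eq:oddfirst}
\frac1{(1+a)(1+d)} .
\end{equation}
Otherwise $|J|=1$.

An even type $y$ comes first with probability $1/\Lambda$. Write $(a,b)=(\rho_{y-1},\rho_{y+1})$. We have $J=\{y,y+2\}$ if $y+2$ is the first of the four other unblocked types, or if $y+1$ is the first of them and $y+2$ precedes $y-1$. The conditional probabilities of $J=\{y,y+2\}$, $J=\{y-2,y\}$ and $J=\{y\}$ are therefore
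\begin{equation} \label{eq:evenfirst}
\frac{1+a+b}{(1+a)(2+a+b)},\qquad\frac{1+a+b}{(1+b)(2+a+b)},\qquad\frac{ab}{(1+a)(1+b)} .
\end{equation}

For odd $x$, let $P_x$ be the probability of $J=\{x-1,x+1\}$ in the reduced process. Let $P_*=1-\sum_{x\ \rm odd}P_x$ be the probability of $|J|=1$. If $J=\{x-1,x+1\}$, all the neighbours of type $x$ are blocked by strong edges. Using this and Lemmas~\ref{lem:poor} and~\ref{lem:restrict}, we obtain
\begin{equation} \label{eq:eightrates}
\varphi_v(s)\ge P_x-o(1)\ \mbox{ for occupied $v$ of odd type $x$},\qquad \sum_{v\in V_0}\varphi_v(s)\le p\,(P_*+o(1)).
\end{equation}
In saturation the formulas above give $P_x=1/8$ and $P_*=1/2$. Hence $c(G)=1/8+o(1)$.

In general the first two expressions in \eqref{eq:evenfirst} are at least $1/3$, and \eqref{eq:oddfirst} is at least $1/4$. Therefore
$$
P_x\ge\frac{2/3+\rho_x/4}{7+\rho_x}\ge\frac2{21}.
$$
For large $p$, condition \eqref{eq:delta} thus holds with $\delta=0.094>1/11$.

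{\em The odd nodes transmit more than the even ones.} We claim that
\begin{equation} \label{eq:gap}
\Gamma:=\sum_{x\ \rm odd}\rho_xP_x-P_*\ \ge\ \frac1{32}\sum_{x\ \rm odd}\rho_x(1-\rho_x).
\end{equation}
We distribute $\Lambda\Gamma$ over the four pairs of consecutive odd types. Consider a pair with occupied fractions $a,b$, and put $z=a+b$. By \eqref{eq:evenfirst} and $ab\le z^2/4$, the event that the even type between them comes first contributes
$$
\frac{1+z}{2+z}\cdot\frac{z+z^2-2ab}{1+z+ab}-\frac{ab}{1+z+ab}\ \ge\ \frac{2z(1+z)}{(2+z)^2}-\frac{z^2}{(2+z)^2}=\frac z{2+z}.
$$
In the notation of \eqref{eq:oddfirst}, the event that an odd type comes first contributes
$$
\frac{b(1+b)}{(1+a)(1+d)}-b\ \ge\ \Big[\frac{b(1+b)}{2(1+a)}-\frac{b(5+b)}8\Big]+\Big[\frac{b(1+b)}{2(1+d)}-\frac{b(5+b)}8\Big].
$$
Here we used $uu'\ge(u+u')/2-1/4$ for $u,u'\ge1/2$. Assign the two brackets to the two pairs containing this type. The two brackets received by the pair with fractions $a,b$ add up to
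$$
\frac z2+\frac{(a-b)^2(1+z)}{2(1+z+ab)}-\frac{5z}8-\frac{z^2+(a-b)^2}{16}\ \ge\ -\frac{z(2+z)}{16}.
$$
The total for the pair is therefore at least
$$
\frac z{2+z}-\frac{z(2+z)}{16}=\frac{z(2-z)(6+z)}{16(2+z)}\ge\frac{z(2-z)}8\ge\frac{a(1-a)+b(1-b)}8 .
$$
Summing over the pairs and using $\Lambda\le8$ proves \eqref{eq:gap}.

{\em Conclusion.} Let $\langle\cdot\rangle$ denote the long-run average in the partly saturated system. A node of $V_1$ transmits at rate at most $\lambda$, so $\langle\rho_x\rangle\le\lambda/\delta\le0.97$ for odd $x$. By Lemma~\ref{lem:floor}, for large $p$,
$$
\langle\rho_x(1-\rho_x)\rangle\ge\frac\varepsilon2\Big(0.03-\frac4{\varepsilon p}\Big)\ge\frac\varepsilon{100}.
$$
Both $V_0$ and $V_1$ have $4p$ nodes. Hence \eqref{eq:eightrates} and \eqref{eq:gap} give
$$
4(\lambda-\mu)\ge\langle\Gamma\rangle-o(1)\ge\varepsilon/800-o(1).
$$
This is positive once $p$ is large in terms of $\varepsilon$ alone, and Lemma~\ref{lem:partial}(ii) applies.
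\qed

\subsection{Main result} \label{subsec:main}

\begin{theorem} \label{thm:main}
For every $\eta\in(0,1)$ there are constants $0<\lambda_1<\lambda_2<\lambda_3<c_0$ and connected circulant graphs $G$, with arbitrarily many nodes $N$, that have the following properties.
\begin{itemize}
\item[(i)] The parking constant satisfies $c(G)\ge c_0$.
\item[(ii)] The system is transient for every arrival distribution with $N^{-1+\eta}\le\lambda\le\lambda_1$.
\item[(iii)] The system is stable for every arrival distribution with $\lambda_2\le\lambda\le\lambda_3$.
\end{itemize}
\end{theorem}

\begin{remark} \label{rem:trivial}
On a graph of maximum degree $\Delta$, an occupied node precedes all its neighbours with probability at least $1/(\Delta+1)\ge1/N$. The system is therefore stable for $\lambda<1/(\Delta+1)$. In particular, the exponent $-1$ in (ii) cannot be lowered.
\end{remark}

\begin{remark}
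Suppose that empty nodes also compete, sending dummy packets. Each node of a vertex-transitive graph is then offered service with probability $c(G)$ in every slot, and the system is stable for all $\lambda<c(G)$. On the graphs of Theorem~\ref{thm:main}, keeping empty nodes silent thus lowers the rate at which instability first occurs by a factor of at least $c_0N^{1-\eta}$. On the line studied in \cite{SS} the same rule has the opposite effect: it gives stability at rates above the saturated throughput of some nodes.
\end{remark}

\section{Proof of the main result} \label{sec:proof}

\subsection{The graph} \label{subsec:graph}

Put $\gamma=\eta/8$ and $K=\lceil8/\gamma\rceil$. Let $X$ be a product of $K-1$ groups $\Z_\ell$, for distinct primes $\ell\ge5$, and let $k=|X|$. The elements of $X$ are called {\em colours}. Let $e_0=0$, let $e_1,\ldots,e_{K-1}$ be the unit vectors of $X$, and put
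$$
Y=\{e_0,e_1,\ldots,e_{K-1}\}.
$$
Define
$$
c_0=e^{-3k},\qquad\alpha=\frac{e^{-5k}}k,\qquad\lambda_3=\frac14e^{-24k/\alpha}.
$$
Choose a prime $M\equiv3\pmod4$ with $M>\max\{k,192/\lambda_3^2\}$, and put
$$
\lambda_2=\sqrt{192/M},\qquad\delta=(2kM)^{-K},\qquad B=4(k+1)k^2M^2,\qquad\lambda_1=\frac{\delta^2}{4\cdot19^2B}.
$$
These constants depend only on $\eta$, and $\lambda_1<\lambda_2<\lambda_3<c_0$. Finally, let $p>M$ be a prime that is large in terms of all of them, and take $\beta=p^{-\gamma}$ and $S$ from Lemma~\ref{lem:poor}. Here $\theta=1-6\gamma$, so
\begin{equation} \label{eq:poor}
|S|\le2\beta p,\qquad c(W_K(S))\le16p^{-1+7\gamma}.
\end{equation}

Let $\chi$ be the Legendre symbol modulo $M$, with $\chi(0)=0$. We use its standard properties: $\chi(-j)=-\chi(j)$, each of the values $\pm1$ is taken $(M-1)/2$ times, and
\begin{equation} \label{eq:chi}
\sum_{i\in\Z_M}\chi(j-i)\chi(j'-i)=M\,\I(j=j')-1 .
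\end{equation}

In Definition~\ref{def:graph} take $T=X\times\Z_M$ and $T_0=X\times\{0\}$. We identify $T_0$ with $X$. A node of type $(x,i)$ is said to have colour $x$ and to lie in {\em cell} $i$, so that $V_0$ is cell $0$. The non-zero elements of $T$ are classified as follows:
\begin{itemize}
\item $(x,0)$ is weak if $x\in Y-Y$, and strong otherwise;
\item for $j\ne0$, $(x,j)$ is strong if $x\notin\chi(j)Y$, and is neither strong nor weak otherwise.
\end{itemize}
Both sets are symmetric, since $\chi$ is odd. Let $G$ be the resulting graph, with $N=kMp$ nodes.

The group $X\times\Z_M\times\Z_p$ is cyclic, so $G$ is circulant. Its degree is at least $(M-1)(k-K)p>N/2$, so it is connected. Since $0\in Y$, {\em nodes of the same colour are never adjacent}.

\subsection{Auxiliary facts}

\subsubsection{Properties of the set $Y$}

A sum of three elements of $Y$ determines its summands up to order, because its coordinates lie between $0$ and $3$. The same is then true of sums of two elements. In particular, $Y\cap(-Y)=\{0\}$. We call a translate of $Y$ or of $-Y$ a {\em block}. There are at most $2k$ blocks, and each has $K$ elements.

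\begin{lemma} \label{lem:blocks}
\begin{itemize}
\item[(i)] The maximal subsets of $T_0$ containing no two types with a strong difference are exactly the blocks.
\item[(ii)] For a type $t\notin T_0$, the set $J_t$ of types in $T_0$ not strongly joined to $t$ is a block. If $t,t'\notin T_0$ have different colours, then $J_t\ne J_{t'}$.
\item[(iii)] Let $w$ be a node in cell $i$, and let $x$ be a colour different from that of $w$. There is a sign $\sigma$ such that $w$ is adjacent to all nodes of colour $x$ in all cells $j$ with $\chi(j-i)=\sigma$.
\end{itemize}
\end{lemma}

{\bf Proof.} (i) All differences within a block lie in $Y-Y$, and all blocks have the same size. It is therefore enough to show that any set with all its differences in $Y-Y$ is contained in a block. After a translation the set contains $0$, and its other elements have the form $e_a-e_b$ with $a\ne b$.

Take two of them, $e_a-e_b$ and $e_{a'}-e_{b'}$. Their difference is some $e_{a''}-e_{b''}$, so the multisets $\{a,b',b''\}$ and $\{b,a',a''\}$ are equal. If $a\ne a'$ and $b\ne b'$, then neither $a$ nor $b'$ belongs to $\{b,a'\}$, which is impossible. Hence any two of the pairs $(a,b)$ agree in a coordinate. It follows that they all have the same first coordinate or all have the same second coordinate. The set is then contained in $e_a-Y$ or in $Y-e_b$.

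(ii) If $t=(x,j)$, then $J_t=x-\chi(j)Y$. Suppose that $J_t=J_{t'}$, where $t'=(x',j')$.

If $\chi(j)\ne\chi(j')$, then $z-Y=Y$ for some $z$. Every $e_a$ then occurs in a representation of $z$ as a sum of two elements of $Y$. This contradicts the uniqueness of the summands, as $K\ge3$.

So $\chi(j)=\chi(j')$, and $Y$ is invariant under translation by $\pm(x-x')$. Hence $x-x'\in Y\cap(-Y)$, that is, $x=x'$.

(iii) Let $y$ be the colour of $w$. Since $x-y\ne0$, there is a sign $\sigma$ with $x-y\notin\sigma Y$.
\qed

We can now prove Theorem~\ref{thm:main}(i). Apply Lemma~\ref{lem:clean} with $s=V$ and with $I$ the set of all nodes of one colour. By Lemma~\ref{lem:blocks}(iii), $d(w)\ge(M-1)p/2\ge Mp/3$, so $\sum_w1/d(w)\le3k$. Every node therefore transmits with probability at least $e^{-3k}=c_0$.

\subsubsection{Slots in which one cell is fully occupied}

The next lemma shows that a fully occupied cell protects every node outside it, however the other queues are filled.

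\begin{lemma} \label{lem:outside}
Condition \eqref{eq:delta} holds with $\delta=(2kM)^{-K}$.
\end{lemma}

{\bf Proof.} Let $v\in V_1$ be occupied and have type $t$. Consider the event that the first $K$ of all $N$ nodes are pairwise non-adjacent and have the $K$ types of $J_t$, in some fixed order. At each of the $K$ steps there are at least $p-K|S|\ge p/2$ suitable nodes. The event therefore has probability at least $\delta$.

On this event the $K$ nodes transmit, and none of them is adjacent to $v$. We check that they block every neighbour of $v$. A neighbour in $V_0$ has its type outside $J_t$, and is blocked by Lemma~\ref{lem:blocks}(i). A neighbour in $V_1$ has a type $t'$ whose colour differs from that of $t$. By Lemma~\ref{lem:blocks}(ii) some type of $J_t$ is not in $J_{t'}$, so this neighbour is blocked as well. Thus $v$ transmits.
\qed

The cell itself is served poorly unless two outside nodes come early.

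\begin{lemma} \label{lem:inside}
Let $V_0\subseteq s$, and let $\rho=|s\cap V_1|/|V_1|$. Then
$$
\frac1{|V_0|}\sum_{v\in V_0}\varphi_v(s)\le33Kp^{-1+7\gamma}+B\rho^2 .
$$
\end{lemma}

{\bf Proof.} Call a node of $V_0$ {\em leading} if it precedes all its weak neighbours. Let $\tau$ be the smallest number such that every type in $T_0$ has a leading node with back-off time at most $\tau$, with $\tau=\infty$ if there is no such number. Note that $\tau$ depends only on the back-off times in $V_0$.

Put $u_0=1/(16k\beta p)$. We first show that
\begin{equation} \label{eq:tau}
\Prob(\tau>u)\le(k+1)e^{-pu/2},\qquad0\le u\le u_0 .
\end{equation}
The number of nodes of $V_0$ with back-off time at most $u_0$ is binomial with mean at most $1/(16\beta)$. It exceeds $1/(4\beta)$ with probability at most
$$
\exp\Big(\frac{e-1}{16\beta}-\frac1{4\beta}\Big)\le e^{-1/(8\beta)}\le e^{-pu/2}.
$$
Now fix a type $x\in T_0$ and condition on the back-off times of the other types in $T_0$. Suppose that at most $1/(4\beta)$ of these times are at most $u_0$. Since $|S|\le2\beta p$, at least $p/2$ nodes of type $x$ have no weak neighbour with back-off time at most $u_0$. Any of them with back-off time at most $u$ is leading, and the probability that there is none is at most $e^{-pu/2}$. A union bound over $x$ gives \eqref{eq:tau}.

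Let $A$ be the event that $\tau\le u_0$ and at most one occupied node of $V_1$ has back-off time below $\tau$. There are at most $\rho kMp$ occupied nodes in $V_1$, and their back-off times are independent of $\tau$. By \eqref{eq:tau}, $\E[\min(\tau,u_0)^2]\le8(k+1)/p^2$. Hence
\begin{equation} \label{eq:bad}
\Prob(A^c)\le\Prob(\tau>u_0)+\frac{(\rho kMp)^2}2\,\E[\min(\tau,u_0)^2]\le(k+1)e^{-p^\gamma/(32k)}+B\rho^2 .
\end{equation}

We claim that on $A$ the set $J$ is a block. No two types of $J$ have a strong difference. Each type $x\in T_0\setminus J$ has a leading node with back-off time at most $\tau$, and this node does not transmit. Hence $x$ is strongly joined to a transmitting node with back-off time below $\tau$. There are two cases.
\begin{enumerate}
\item No transmitting node of $V_1$ has back-off time below $\tau$. Then every $x\in T_0\setminus J$ is strongly joined to a type of $J$. By Lemma~\ref{lem:blocks}(i), $J$ is a block.
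\item There is exactly one such node, of type $t$ say. Then $J\subseteq J_t$. A type in $J_t\setminus J$ would be strongly joined neither to $t$ nor to a type of $J$, which is impossible. So $J=J_t$.
\end{enumerate}

Summing the bound of Lemma~\ref{lem:restrict} over the blocks, we get
$$
\sum_{v\in V_0}\varphi_v(s)\le2k\cdot Kp\,c(W_K(S))+kp\,\Prob(A^c).
$$
Since $|V_0|=kp$, the lemma follows from \eqref{eq:poor} and \eqref{eq:bad}.
\qed

\subsubsection{Slots in which every type is represented}

We call a set $s$ of occupied nodes {\em spread} if it contains at least $\lambda p/2$ nodes of every type.

\begin{lemma} \label{lem:spread}
Let $\lambda\ge\lambda_2$, and let $s$ be spread. Then
\begin{itemize}
\item[(i)] $\varphi_v(s)\ge\exp\big(-6k|s|/(\lambda N)\big)$ for every $v\in s$;
\item[(ii)] $\sum_{v}\varphi_v(s)\ge\alpha|s|$.
\end{itemize}
\end{lemma}

{\bf Proof.} We apply Lemma~\ref{lem:clean}, with $I$ the set of occupied nodes of some colour $x$. By Lemma~\ref{lem:blocks}(iii), every $w\in s\setminus I$ has
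\begin{equation} \label{eq:degree}
d(w)\ge\frac{M-1}2\cdot\frac{\lambda p}2\ge\frac{\lambda Mp}6 .
\end{equation}
Taking $x$ to be the colour of $v$ gives (i).

For (ii), let $x$ be the most frequent colour in $s$. Let $m_j\le p$ be the number of nodes of $I$ in cell $j$, and let $m=\sum_jm_j$. Then $m\ge|s|/k$ and $m\ge\lambda Mp/2\ge4p$. Put $y_i=\sum_j\chi(j-i)m_j$. By \eqref{eq:chi},
$$
\sum_iy_i^2\le M\sum_jm_j^2\le Mpm .
$$
Hence at most $16Mp/m\le32/\lambda$ cells $i$ have $|y_i|>m/4$. If $w\in s\setminus I$ lies in any other cell $i$, Lemma~\ref{lem:blocks}(iii) gives
$$
d(w)\ge\frac{m-m_i-|y_i|}2\ge\frac m4 .
$$
Using \eqref{eq:degree} in the exceptional cells, each of which has $kp$ nodes, we obtain
$$
\sum_{w\in s\setminus I}\frac1{d(w)}\le\frac{4|s|}m+\frac{32}\lambda\cdot kp\cdot\frac6{\lambda Mp}\le4k+\frac{192k}{\lambda^2M}\le5k .
$$
The expected number of transmissions is therefore at least $e^{-5k}m\ge\alpha|s|$.
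\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Let $N^{-1+\eta}\le\lambda\le\lambda_1$. Since $\lambda_1<\delta$, Lemma~\ref{lem:outside} shows that Lemma~\ref{lem:partial} applies. Let $\rho(n)$ be the occupied fraction of $V_1$ in slot $n$ of the partly saturated system. By Lemma~\ref{lem:partial}(iii),
$$
\E[\rho(n)^2]\le\Big(\frac{19\lambda}\delta\Big)^2+\frac{19\lambda}{\delta|V_1|}.
$$
The rate $\mu$ is the long-run average of the expected fraction of $V_0$ that transmits. Lemma~\ref{lem:inside} therefore gives
$$
\mu\le33Kp^{-1+7\gamma}+B\Big(\frac{19\lambda}\delta\Big)^2+\frac{19B\lambda}{\delta|V_1|}.
$$
The second term is at most $\lambda/4$, by the choice of $\lambda_1$. For large $p$ so is the third. So is the first, because $\lambda\ge(kMp)^{-1+8\gamma}$. How large $p$ must be depends only on $\eta$. Thus $\mu\le3\lambda/4$, and the system is transient by Lemma~\ref{lem:partial}(ii).
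\qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

We use the fluid limit criterion \cite{RS,Da,St} in the form of \cite[Section 4.1]{SS}, where the construction does not depend on the graph. We recall what is needed.

Consider a sequence of systems, driven by the same arrivals, whose initial numbers of packets $r$ tend to infinity. Record the queue lengths and, for each $s\subseteq V$, the number of slots so far in which the occupied set was $s$. Scale time and space by $r$. Almost surely, every subsequence has a further subsequence along which these functions converge, uniformly on compact sets, to Lipschitz functions.

Write $q_v(t)$ for the limiting queue lengths, so that $\sum_vq_v(0)=1$. Write $\pi_t(s)$ for the derivative of the limiting time spent with occupied set $s$. For almost every $t$, $\pi_t$ is a probability distribution and
\begin{equation} \label{eq:fluid}
q_v'(t)=\lambda-\sum_s\pi_t(s)\varphi_v(s).
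\end{equation}
At such $t$, if $q_v(t)=0$ then $q_v'(t)=0$, and if $q_v(t)>0$ then $\pi_t$ is concentrated on sets containing $v$. The system is stable if there is a constant $t_0$ such that, almost surely, all these limits satisfy $q(t)=0$ for $t\ge t_0$.

Let $\lambda_2\le\lambda\le\lambda_3$. The queues $Q^0_v$ are the same for all $r$. Applying Lemma~\ref{lem:floor} to each of the $kM$ types shows that, for large $p$ and almost every $t$,
$$
\pi_t(s\mbox{ is spread})\ge1-\frac{4kM}{\lambda_2p}\ge\frac23 .
$$
Take such a $t$ with $q(t)\ne0$. At least one of the following two cases occurs.
\begin{enumerate}
\item The spread sets with $|s|\ge4\lambda N/\alpha$ have $\pi_t$-probability at least $1/3$. By \eqref{eq:fluid} and Lemma~\ref{lem:spread}(ii),
$$
\sum_vq_v'(t)\le\lambda N-\frac{4\lambda N}3\le-\frac\lambda3 .
$$
\item The spread sets with $|s|<4\lambda N/\alpha$ have $\pi_t$-probability at least $1/3$. For such a set, Lemma~\ref{lem:spread}(i) gives $\varphi_v(s)\ge e^{-24k/\alpha}=4\lambda_3$ for all $v\in s$. Hence $q_v'(t)\le\lambda-4\lambda_3/3\le-\lambda/3$ for every $v$ with $q_v(t)>0$. The other derivatives vanish, so again $\sum_vq'_v(t)\le-\lambda/3$.
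\end{enumerate}
Every fluid limit therefore vanishes from time $3/\lambda$ onwards, and the system is stable. This completes the proof of Theorem~\ref{thm:main}.
\qed

\section{Conclusions and open questions} \label{sec:conclusion}

Under standard discrete-time CSMA, symmetry of the graph and of the traffic does not make the saturated throughput a valid stability criterion, even up to a constant factor. Nor does it make the set of stable arrival rates an interval. A proof of stability up to the parking constant on a particular graph must therefore use more than vertex-transitivity, and stability at one arrival rate cannot in general be used to infer stability at lower rates.

Our results do not bear on the circle and line problems posed in \cite{SS}. In fact an unbounded gap requires neighbourhoods that contain large independent sets. Suppose that $G$ is vertex-transitive of degree $\Delta$, and that no closed neighbourhood contains more than $\kappa$ pairwise non-adjacent nodes. Counting the transmissions in a closed neighbourhood gives $(\Delta+1)c(G)\le\kappa$. By Remark~\ref{rem:trivial}, the system is then stable for $\lambda<c(G)/\kappa$. We do not know whether instability below the parking constant occurs on a natural graph of this kind, such as a square torus.

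Two further questions concern the constants. The parking constant of a vertex-transitive graph with at least one edge is at most $1/2$. How far can the value $1/8$ in Theorem~\ref{thm:eight} be raised while instability still occurs at arbitrarily small rates? And can $c_0$ in Theorem~\ref{thm:main} be taken independent of $\eta$?

\section*{Appendix}

{\bf Proof of Lemma~\ref{lem:poor}.} Put $n=\lfloor\theta\beta^{-1}\log p\rfloor$, so that
$$
n\le p^\gamma\log p,\qquad pe^{-\beta n}\ge p^{6\gamma}.
$$

{\em Choice of $S$.} For $F\subseteq\Z_p$, let $Z(F)$ be the number of $h\in\Z_p$ with $(h-F)\cap S=\emptyset$. We show that there is a symmetric set $S$ containing $0$ such that
\begin{equation} \label{eq:count}
\big|Z(F)-pe^{-\beta|F|}\big|\le\frac\beta2\,pe^{-\beta|F|}\qquad\mbox{whenever }|F|\le n .
\end{equation}
Put $0$ in $S$, and include each pair $\{g,-g\}$ with $g\ne0$ independently with probability $1-e^{-\beta}$. Fix $F$ with $|F|\le n$, and call $h$ {\em ordinary} if $2h\notin F+F$. All but at most $n^2$ elements are ordinary. For ordinary $h$ the elements of $h-F$ are non-zero and belong to different pairs, so $h$ is counted in $Z(F)$ with probability $e^{-\beta|F|}$. Let $Z'$ be the number of ordinary elements counted. Its mean $\nu$ is at least $p^{6\gamma}/2$.

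The events for $h$ and $h'$ involve a common pair only if $h-g=\pm(h'-g')$ for some $g,g'\in F$. For given $h$ this allows at most $2n^2$ values of $h'$, including $h$ itself. We can therefore write $Z'=Z_1+\cdots+Z_r$ with $r=2n^2$, where each $Z_i$ is a sum of independent indicators. As in Janson \cite{Ja}, H\"older's inequality gives, for every real $u$,
$$
\E e^{uZ'/r}\le\prod_{i=1}^r\big(\E e^{uZ_i}\big)^{1/r}\le\exp\big((e^u-1)\nu/r\big).
$$
The usual Chernoff bounds thus apply to $Z'/r$, and
$$
\Prob\big(|Z'-\nu|>\beta\nu/4\big)\le2\exp\Big(-\frac{\beta^2\nu}{48r}\Big)\le2\exp\Big(-\frac{p^{2\gamma}}{192\log^2p}\Big).
$$
There are at most $(p+1)^n=\exp(O(p^\gamma\log^2p))$ sets $F$. So for some $S$ none of these deviations occurs. The elements that are not ordinary cause an error $O(n^2)=o(\beta p^{6\gamma})$, and \eqref{eq:count} follows.

Taking $F=\{0\}$ gives $|S|=p-Z(\{0\})\le2\beta p$.

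{\em The algorithm on $W_K(S)$.} Call the sets $\{y\}\times\Z_p$ {\em parts}. With all nodes occupied, the algorithm repeatedly chooses a uniformly random {\em available} node, that is, a node that is neither chosen nor adjacent to a chosen one.

Suppose that $t\le n$ nodes have been chosen, $n_y(t)$ of them in part $y$. Their second coordinates are distinct, since $0\in S$. Let $F_y$ be the set of second coordinates of the $t-n_y(t)$ chosen nodes outside part $y$. Part $y$ has $Z(F_y)-n_y(t)$ available nodes. By \eqref{eq:count}, this number lies between
\begin{equation} \label{eq:available}
(1-\beta)\,pe^{-\beta(t-n_y(t))}\qquad\mbox{and}\qquad(1+\beta)\,pe^{-\beta(t-n_y(t))}.
\end{equation}
In particular, the algorithm makes at least $n$ choices.

We show that these choices are shared almost equally among the parts. Put $R_y(t)=n_y(t)-t/K$. By convexity, $\sum_xe^{\beta n_x(t)}\ge Ke^{\beta t/K}$. The next choice is therefore in part $y$ with conditional probability at most $(1+3\beta)e^{\beta R_y(t)}/K$. As long as $R_y(t)\le1/\beta$, the conditional mean of $R_y(t+1)-R_y(t)$ is thus at most
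$$
\frac{2\beta R_y(t)^++9\beta}K .
$$

The martingale part of $R_y$ has increments bounded by $1$ in absolute value. By the maximal form of Azuma's inequality, with probability at least $1-Ke^{-(\log p)^2/2}\ge1-1/p$, all $K$ martingales stay below $\sqrt n\log p$ up to time $n$. Assume that this happens. Since $9\beta n/K\le\sqrt n\log p$ for large $p$, we have
$$
R_y(t)\le2\sqrt n\log p+\frac{2\beta}K\sum_{u<t}R_y(u)^+
$$
for all $t\le n$, up to and including the first time at which $R_y$ exceeds $1/\beta$. For these $t$, Gronwall's inequality and $\theta\le\gamma K/8$ give
$$
R_y(t)\le2\sqrt n\,(\log p)\,e^{2\beta n/K}\le2p^{3\gamma/4}(\log p)^{3/2}<1/\beta .
$$
So $R_y$ does not exceed $1/\beta$ by time $n$, and $n_y(n)\le n/K+1/\beta$ for every $y$.

By \eqref{eq:available} and $\beta n\ge\theta\log p-1$, after $n$ choices each part has at most $2e^2p^{1-\theta(1-1/K)}$ available nodes. All later choices are made among these nodes. Hence, for large $p$,
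$$
c(W_K(S))\le\frac n{Kp}+2e^2p^{-\theta(1-1/K)}+\frac1p\le16p^{-\theta(1-1/K)} .
$$
\qed

\begin{thebibliography}{99}

\bibitem{Bi} G. Bianchi. Performance analysis of the IEEE 802.11 distributed coordination function. {\em IEEE J. Sel. Areas Commun.} 18, 2000.

\bibitem{BF} T. Bonald and M. Feuillet. On the stability of flow-aware CSMA. arXiv:1003.5068, 2010.

\bibitem{BKMS} R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin. Throughput analysis in multihop CSMA packet radio networks. {\em IEEE Trans. Commun.} 35, 1987.

\bibitem{BFS} C. Bordenave, S. Foss and V. Shneer. A random multiple access protocol with spatial interactions. arXiv:math/0612583, 2006.

\bibitem{Br} M. Bramson. Instability of FIFO queueing networks with quick service times. {\em Ann. Appl. Probab.} 4, 1994.

\bibitem{CBL} F. Cecchi, S. Borst and J. van Leeuwaarden. Throughput of CSMA networks with buffer dynamics. {\em Performance Evaluation} 79, 2014.

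\bibitem{Da} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. {\em Ann. Appl. Probab.} 5, 1995.

\bibitem{Fe} U. Feige. Nonmonotonic phenomena in packet routing. {\em Proc. 31st ACM Symposium on Theory of Computing}, 1999.

\bibitem{Ja} S. Janson. Large deviations for sums of partly dependent random variables. {\em Random Structures Algorithms} 24, 2004.

\bibitem{JW} L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. {\em IEEE/ACM Trans. Netw.} 18, 2010.

\bibitem{Ku} L. Ku\v{c}era. The greedy coloring is a bad probabilistic algorithm. {\em J. Algorithms} 12, 1991.

\bibitem{RE} R. Rao and A. Ephremides. On the stability of interacting queues in a multiple-access system. {\em IEEE Trans. Inform. Theory} 34, 1988.

\bibitem{RS} A. Rybko and A. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. {\em Problems Inform. Transmission} 28, 1992.

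\bibitem{ShSh} D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. {\em Ann. Appl. Probab.} 22, 2012.

\bibitem{SS} S. Shneer and A. Stolyar. Stability conditions for a discrete-time decentralised medium access algorithm. arXiv:1707.01548, 2017.

\bibitem{SS2} S. Shneer and A. Stolyar. Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks. arXiv:1810.08711, 2018.

\bibitem{St} A. Stolyar. On the stability of multiclass queueing networks: a relaxed sufficient condition via limiting fluid processes. {\em Markov Process. Related Fields} 1, 1995.

\bibitem{Sz} W. Szpankowski. Stability conditions for some distributed systems: buffered random access systems. {\em Adv. Appl. Probab.} 26, 1994.

\bibitem{TE} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. {\em IEEE Trans. Automat. Control} 37, 1992.

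\bibitem{VBLP} P. van de Ven, S. Borst, J. van Leeuwaarden and A. Prouti\`ere. Insensitivity and stability of random-access networks. {\em Performance Evaluation} 67, 2010.

\end{thebibliography}

\end{document}
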